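\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\sumT}{\sum_{t=1}^T}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A One-Step Analysis of Adaptive Online Non-stochastic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the gradient-adaptive policy regret bound of Mhaisen and Iosifidis for Non-stochastic Control (NSC). The controller, the assumptions and the constant are theirs. The proof compares the actual state with the states of all fixed policies at once, allowing each policy a gap proportional to its distance from the policy in use. The largest excess over this allowance obeys a scalar recursion that follows in one line from the dynamics. The theorem then reduces to telescoping an inequality about a single round. The state is never unrolled, no nested sum or geometric series appears, and no result from online learning is invoked.
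\end{abstract}

\noindent\textbf{Keywords:} Non-stochastic control; Adaptive regularization; Potential functions.

\section{Introduction}
This paper concerns the control of a linear system whose costs and disturbances are chosen by an adversary. \citet{MI24} showed that the regret of a controller in this setting can be made to scale with the gradients it actually meets, in place of the number of rounds. We prove their theorem by a shorter and more elementary route.

\subsection{Background \& Motivation}
In round $t$, a controller sees the state $\vec x_t\in\mathbb R^{d_x}$ and picks an action $\vec u_t\in\mathbb R^{d_u}$. It then learns a convex cost function $c_t$, pays $c_t(\vec x_t,\vec u_t)$, and the system moves to
\begin{equation}\label{eq:lti}
\vec x_{t+1}=A\vec x_t+B\vec u_t+\vec w_t .
\end{equation}
Its \emph{policy regret} $\mathcal R_T$ is its total cost minus that of the best fixed policy, run on the same costs and disturbances. The controller \texttt{AdaFTRL-C} of \citet{MI24} chooses its policy by Follow The Regularized Leader (FTRL). It guarantees $\mathcal R_T=\mathcal O\big((\sumT g_t)^{1/2}\big)$, where $g_t$ measures the gradient of round $t$.

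The obstacle in the analysis is that $\vec x_t$ depends on all earlier policies, while the sizes of the policy updates are dictated by the data. The original proof follows this dependence through the whole history. It unrolls the state (Lemma~1 there), bounds the distance between iterates any number of rounds apart (Lemma~5), and converts this into a double sum for each round (Lemma~4). A dedicated integral inequality then controls the resulting triple sum (Lemma~6). The proof also imports a regret theorem and a stability lemma for FTRL \citep[Thm.~2, Lem.~7]{McM17}, and a summation lemma \citep[Lem.~3.5]{ACG02}. This leads to our question: \emph{can the same bound be obtained by looking only at two consecutive rounds?} We show that it can.

\subsection{Methodology and Contributions}
Let $M_t$ be the parameter of the policy used in round $t$, and let $\vec x_t(M)$ be the state reached by using $M$ from the start. The error to be controlled is $\|\vec x_t-\vec x_t(M_t)\|$. It is awkward to follow in time, because each update replaces the whole reference trajectory. We follow instead the larger quantity
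\begin{equation}\label{eq:E}
E_t\doteq\max_{M\in\M}\Big\{\|\vec x_t-\vec x_t(M)\|-\frac z\delta\,\|M-M_t\|\Big\},
\end{equation}
where $\M$ is the parameter set, $\delta$ is the stability margin, and $z$ bounds the one-step effect of the parameter on the state. Every reference trajectory is already present in \eqref{eq:E}. An update therefore only moves the center of the penalty, and the triangle inequality accounts for that. The slope $z/\delta$ is the one that a step of the dynamics preserves, since $(1-\delta)\frac z\delta+z=\frac z\delta$.

The single number $E_t$ replaces all the multi-step estimates listed above. What is left to bound in a round is the learning error plus a multiple of $\|M_{t+1}-M_t\|$. One two-sided inequality bounds both, and shows that their sum is at most a constant times the regularization added in that same round. Our contribution is this proof; the algorithm and the guarantee belong to \citet{MI24}.

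\subsection{Notation}
We keep the symbols of \citet{MI24} to ease comparison. Vectors are bold, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{\mathrm{op}}$ is the operator norm. We abbreviate $h_1+\dots+h_t$ as $h_{1:t}$, with $h_{1:0}=0$. A function $h$ is $\lambda$-strongly convex if $h-\frac\lambda2\|\cdot\|^2$ is convex.

\section{Related Work}
The NSC model and the policy class used here are due to \citet{ABHKS19}. Their analysis compares actual and counterfactual costs through the slow movement of the iterates, following \citet{AHM15}, and truncates the memory of the system. \citet{KDK23} remove the truncation and analyze FTRL with a fixed step size, paying for memory through series such as $\sum_k k\|A^k\|_{\mathrm{op}}$. \citet{MI24b} obtain prediction-dependent bounds for a different controller by a reduction to delayed feedback.

The closest argument to ours is that of \citet[Secs.~3.2--3.3]{Xu26}. For very general policy classes, Xu writes a one-step recursion for the tracking error, which here is $\vec x_t-\vec x_t(M_t)$, and telescopes a norm of it. This reduces control to online learning with switching costs. Our telescoping of $E_t$ uses the same principle. In the present setting, Xu's reduction charges an update in proportion to $\|\vec x_{t+1}(M_t)-\vec x_{t+1}(M_{t+1})\|$. To reach Theorem~\ref{thm:main} from there, one adds a bound on the sensitivity of counterfactual trajectories to $M$, proved by unrolling or by a separate induction, and then the three results of McMahan and of Auer et al.\ named above. This is the shortest route that we can assemble from existing work. The potential \eqref{eq:E} makes the sensitivity bound unnecessary, and two displays, \eqref{eq:sandwich} and \eqref{eq:pay}, do the work of the three imported results.

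The ideas in those two displays are classical. Using the minimum of the regularized objective as a potential is the be-the-leader argument \citep{KV05,McM17}. Comparing consecutive minimizers by strong convexity is the idea behind \citet[Lem.~7]{McM17}, and the last step of \eqref{eq:pay} is the one-round form of \citet[Lem.~3.5]{ACG02}. The expression \eqref{eq:E} is a Lipschitz, or Pasch--Hausdorff, envelope \citep[Ch.~9]{RW98}, evaluated at $M_t$. We are not aware of an earlier use of it as a potential in online control.

\section{Preliminaries}
The setting is that of \citet{MI24}.

\medskip\noindent\textbf{System.} We assume $\|A\|_{\mathrm{op}}\le1-\delta$ with $\delta\in(0,1]$, $\|B\|\le\kappa_B$, and $\|\vec w_t\|\le w$. Also, $\vec x_1=\vec 0$, and $\vec w_t=\vec 0$ for $t\le0$.

\medskip\noindent\textbf{Policy class.} Let $\bar{\vec w}_t$ stack the $p$ disturbances $\vec w_{t-1},\dots,\vec w_{t-p}$. The Disturbance Action Controller (DAC) with parameter $M=[M^{[1]}|\cdots|M^{[p]}]$ plays $M\bar{\vec w}_t$. Parameters lie in $\M\doteq\{M:\|M\|\le\kappa_M\}$, where $\kappa_M>0$.\footnote{The proof is the same for any nonempty closed convex subset of this ball.} The learner plays $\vec u_t=M_t\bar{\vec w}_t$ with $M_t\in\M$. The counterfactual states of a fixed $M$ are defined by
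\begin{equation}\label{eq:cf}
\vec x_1(M)=\vec x_1,\qquad \vec x_{t+1}(M)=A\vec x_t(M)+BM\bar{\vec w}_t+\vec w_t .
\end{equation}
Set $z\doteq pw\kappa_B$. Subtracting \eqref{eq:cf} from \eqref{eq:lti} and using $\|\bar{\vec w}_t\|\le pw$ gives
\begin{equation}\label{eq:contract}
\|\vec x_{t+1}-\vec x_{t+1}(M)\|\le(1-\delta)\,\|\vec x_t-\vec x_t(M)\|+z\,\|M-M_t\| .
\end{equation}

\medskip\noindent\textbf{Cost functions.} Each $c_t$ is convex and $l$-Lipschitz. Since $\vec x_t(M)$ is affine in $M$, the counterfactual cost $f_t(M)\doteq c_t\big(\vec x_t(M),M\bar{\vec w}_t\big)$ is convex. Let $G_t$ be its gradient, or any subgradient, at $M_t$, and let $g_t\doteq\max(\|G_t\|,\|G_t\|^2)$.

\medskip\noindent\textbf{Policy regret.} With $M_\star$ a minimizer of $f_{1:T}$ over $\M$,
\[
\mathcal R_T\doteq\sumT c_t(\vec x_t,\vec u_t)-f_{1:T}(M_\star).
\]

\section{\texttt{AdaFTRL-C}, One Round at a Time}
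The controller starts from any $M_1\in\M$. In round $t$ it plays $M_t\bar{\vec w}_t$, computes $G_t$, and recovers $\vec w_t$ from \eqref{eq:lti}. It then sets
\begin{equation}\label{eq:update}
M_{t+1}\in\argmin_{M\in\M}F_t(M),\qquad F_t\doteq f_{1:t}+r_{1:t},\qquad r_t(M)\doteq\frac{\sigma_t}2\|M-M_t\|^2,
\end{equation}
where
\begin{equation}\label{eq:tuning}
\sigma_t\doteq\lambda_t-\lambda_{t-1},\qquad \lambda_t\doteq\sigma\sqrt{g_{1:t}},\qquad \sigma\doteq\sqrt{\frac{\delta^2+2lz}{2\delta^2\kappa_M^2}} .
\end{equation}
If $\lambda_t>0$, the minimizer is unique. If $\lambda_t=0$, then $G_t=0$ and $r_t=0$, so $M_t$ minimizes $f_t$ as well as $F_{t-1}$, and hence $F_t$. In that case we take $M_{t+1}=M_t$. This only settles ties that the original description leaves open, and Section~\ref{sec:example} shows that they cannot be settled arbitrarily.

\begin{theorem}[{\citealp[Thm.~3]{MI24}}]\label{thm:main}
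Suppose that $\|A\|_{\mathrm{op}}\le1-\delta$, $\|B\|\le\kappa_B$, $\|\vec w_t\|\le w$, and that every $c_t$ is convex and $l$-Lipschitz. Then, for every $T$, the policy regret of \texttt{AdaFTRL-C} satisfies
\[
\mathcal R_T\le\frac2\delta\sqrt{2\kappa_M^2(\delta^2+2lz)}\ \sqrt{\sumT g_t}\ .
\]
\end{theorem}

\noindent\textbf{Discussion.} The right-hand side equals $4\kappa_M^2\lambda_T$. Half of this amount will cover the regularizers at the benchmark. The other half will cover learning and memory together, in installments of $2\kappa_M^2\sigma_t$ per round. The argument applies to each realized sequence of costs and disturbances, so the adversary may be adaptive.

\medskip\noindent\textbf{Proof layout.} We first derive the recursion for $E_t$, which holds for any sequence of parameters. We then combine it with one step of \eqref{eq:update} and telescope. Throughout, $d_t\doteq\|M_{t+1}-M_t\|$.

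\begin{lemma}\label{lem:E}
The quantity in \eqref{eq:E} satisfies $E_1=0$, $\ E_t\ge\|\vec x_t-\vec x_t(M_t)\|$, and
\[
E_{t+1}\le(1-\delta)E_t+\frac z\delta\,d_t .
\]
\end{lemma}

\begin{proof}
The first claim holds because $\vec x_1(M)=\vec x_1$, and the second by choosing $M=M_t$. For the third, every $M\in\M$ satisfies
\[
\|\vec x_{t+1}-\vec x_{t+1}(M)\|
\stackrel{(a)}{\le}(1-\delta)E_t+\frac z\delta\|M-M_t\|
\stackrel{(b)}{\le}(1-\delta)E_t+\frac z\delta\,d_t+\frac z\delta\|M-M_{t+1}\|,
\]
where $(a)$ inserts $\|\vec x_t-\vec x_t(M)\|\le E_t+\frac z\delta\|M-M_t\|$ into \eqref{eq:contract}, and $(b)$ is the triangle inequality. Move the last term to the left and maximize over $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L\doteq lz/\delta^2$, so that $1+2L=2\kappa_M^2\sigma^2$. Let $\Phi_t\doteq F_t(M_{t+1})=\min_{\M}F_t$ and $\Delta_t\doteq F_t(M_t)-F_t(M_{t+1})$. Since $r_t(M_t)=0$, we have $f_t(M_t)=\Phi_t-\Phi_{t-1}+\Delta_t$. The costs $c_t(\vec x_t,\vec u_t)$ and $f_t(M_t)$ involve the same action, so Lipschitz continuity and Lemma~\ref{lem:E} give
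\begin{equation}\label{eq:round}
c_t(\vec x_t,\vec u_t)\le f_t(M_t)+lE_t\le(\Phi_t-\Phi_{t-1})+\frac l\delta(E_t-E_{t+1})+(\Delta_t+Ld_t).
\end{equation}

We claim that $\Delta_t+Ld_t\le2\kappa_M^2\sigma_t$. If $\lambda_t=0$, both sides vanish. Otherwise, consider the $\lambda_t$-strongly convex functions $F_t$ and $F_t-f_t=F_{t-1}+r_t$. Over $\M$, the first is minimized by $M_{t+1}$. The second is minimized by $M_t$, which minimizes both of its summands. Each grows quadratically away from its minimizer (Lemma~\ref{lem:growth}), so
\begin{equation}\label{eq:sandwich}
\frac{\lambda_t}2d_t^2\stackrel{(a)}{\le}\Delta_t\stackrel{(b)}{\le}f_t(M_t)-f_t(M_{t+1})-\frac{\lambda_t}2d_t^2\stackrel{(c)}{\le}\|G_t\|\,d_t-\frac{\lambda_t}2d_t^2,
\end{equation}
where $(a)$ is the growth of $F_t$, $(b)$ is the growth of $F_t-f_t$, and $(c)$ is the convexity of $f_t$. Comparing the two ends gives $d_t\le\|G_t\|/\lambda_t$. Maximizing the right end over $d_t$ gives $\Delta_t\le\|G_t\|^2/(2\lambda_t)$. The claim follows:
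\begin{equation}\label{eq:pay}
\Delta_t+Ld_t\le\frac{\|G_t\|^2+2L\|G_t\|}{2\lambda_t}\stackrel{(d)}{\le}\kappa_M^2\,\frac{\lambda_t^2-\lambda_{t-1}^2}{\lambda_t}\stackrel{(e)}{\le}2\kappa_M^2\sigma_t,
\end{equation}
where $(d)$ bounds the numerator by $(1+2L)g_t=2\kappa_M^2(\lambda_t^2-\lambda_{t-1}^2)$, and $(e)$ uses $\lambda_t+\lambda_{t-1}\le2\lambda_t$.

Now sum \eqref{eq:round} over $t\le T$. Since $\Phi_0=E_1=0$ and $E_{T+1}\ge0$,
\[
\sumT c_t(\vec x_t,\vec u_t)\le\Phi_T+2\kappa_M^2\lambda_T\le F_T(M_\star)+2\kappa_M^2\lambda_T\stackrel{(f)}{\le}f_{1:T}(M_\star)+4\kappa_M^2\lambda_T,
\]
where $(f)$ uses $r_t(M_\star)\le\frac{\sigma_t}2(2\kappa_M)^2$. By \eqref{eq:tuning}, $4\kappa_M^2\lambda_T$ is the stated bound.
\end{proof}

\noindent\textbf{Linearized costs.} The efficient version of \texttt{AdaFTRL-C} replaces $f_t$ in \eqref{eq:update} by $\hat f_t(M)\doteq f_t(M_t)+\langle G_t,M-M_t\rangle$. The proof covers it with the same bound. Indeed, $\hat f_t$ is convex, with value $f_t(M_t)$ and gradient $G_t$ at $M_t$, which is all that \eqref{eq:round}--\eqref{eq:pay} require. Step $(f)$ remains valid because $\hat f_t(M_\star)\le f_t(M_\star)$.

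\section{Example \& Conclusion}\label{sec:example}
A scalar example shows why ties in \eqref{eq:update} need a rule. Take $A=0$, $B=1$, $p=\kappa_M=1$, and $w_t=1$ for $t\ge1$. Let $c_1=c_2=0$ and $c_3(x,u)=\sqrt{1+(x-1)^2}$. Then $x_3=M_2+1$ and $f_3(M)=\sqrt{1+M^2}$. Since $F_1=F_2=0$, arbitrary tie-breaking would allow $M_2=1$ and $M_3=0$. All three gradients would then vanish, while $\mathcal R_3=\sqrt2-1>0$. Keeping the current parameter until a nonzero gradient appears rules this out.

To conclude, the adaptive guarantee of \texttt{AdaFTRL-C} follows, with its original constant, from the one-round inequality \eqref{eq:round}. The dynamics enter only through \eqref{eq:contract} and the convexity of $f_t$. The same proof therefore applies to time-varying systems with $\|A_t\|_{\mathrm{op}}\le1-\delta$ and $\|B_t\|\le\kappa_B$, and to any initial state shared by the learner and the benchmark.

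\section{Auxiliary Lemma}
For completeness, we prove the textbook fact used in \eqref{eq:sandwich}.

\begin{lemma}\label{lem:growth}
If $N$ minimizes a $\lambda$-strongly convex function $h$ over the convex set $\M$, then $h(M)-h(N)\ge\frac\lambda2\|M-N\|^2$ for all $M\in\M$.
\end{lemma}

\begin{proof}
For $\theta\in(0,1)$,
\[
0\le h\big((1-\theta)N+\theta M\big)-h(N)\le\theta\big(h(M)-h(N)\big)-\frac\lambda2\theta(1-\theta)\|M-N\|^2 .
\]
Divide by $\theta$ and let $\theta\to0$.
\end{proof}

\end{document}
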